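# Minimax Goodness-of-fit Testing for Single-index Models with a Rough Link under Fixed Designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Gaussian regression with known variance and a fixed design in $[0,1]^d$, $d\ge2$. We test the single-index model, with unknown direction and $\gamma$-Hölder link, against $\beta$-Hölder functions separated from it in $L^2$, where $0<\gamma\le\beta$ are known. The level $\alpha_n$ may tend to zero, provided that $\log(1/\alpha_n)=o(n)$. We find the best rate of testing over all fixed designs. It is determined up to constants, except at $\gamma=\gamma_0:=2\beta/(4\beta+d)$, where our bounds may differ by a power of $\log n$. For a fixed level and $\beta>d/4$, the classical rate $n^{-2\beta/(4\beta+d)}$ is attainable if $\gamma>\gamma_0$ and is not attainable if $\gamma<\gamma_0$, where three other rates appear. An optimal design is a jittered grid completed by equispaced points on the main diagonals. We also find the minimax rate on the regular grid. There the classical rate requires $\gamma\ge d\gamma_0$, because a smooth function of two variables can agree with a single-index function at every point of a lattice.

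**Keywords** Single-index Model, Minimax Hypothesis Testing, Rough Link, Fixed Design, Aliasing

## 1 Introduction

A $\beta$-smooth regression function of $d$ variables can be estimated only at the rate $n^{-\beta/(2\beta+d)}$ (Stone [16]). For functions of the form $f(\theta'x)$, the univariate rate is attainable under suitable conditions on the design (Gaïffas and Lecué [4]). This gain has motivated tests of the single-index structure, such as those of Fan and Li [3], Stute and Zhu [17] and Maistre and Patilea [10]. In the minimax theory of Ingster [5] and Ingster and Sapatinas [6], Comminges and Dalalyan [2] obtained sharp asymptotics for a given direction and a random design. Tchiekre, Pouet and Yodé [18] considered an unknown direction, a fixed design and a vanishing level $\alpha_n$. Their rate is $(n^{-1}\sqrt{\log(1/\alpha_n)})^{2\beta/(4\beta+d)}$, with a lower bound for $\beta>d/4$ and an upper bound for $d=3$ and $3/4\le\beta<1$.

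Two features of [18] lead to our question. First, the link has the same smoothness as the alternative, so the condition $\beta>d/4$ asks a function of one variable to become smoother as $d$ grows. Yet the alternative (2.2) of [18] is separated from all functions of $\theta'x$, smooth or not, and can therefore be opposed to a much larger null hypothesis. Second, Proposition 5.3 of [18] treats the coordinate directions of a regular grid. In these directions the index values are exactly tied, and the link cancels from differences. In other directions there may be no ties.

We therefore ask: *how smooth must the link be, what is the rate when it is rougher, and which fixed design is best?* To our knowledge, this problem has not been studied. We prove a lower bound valid for every fixed design, and we give a design and a test that attain it, apart from a logarithmic gap at one value of the smoothness of the link. We also show that lattice designs can lose a power of $n$.

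Several of our tools come from other problems. The balance between the number of near-ties and the bias of a rough nuisance function is used for variance estimation by Robins, Li, Tchetgen and van der Vaart [13] and by Shen, Gao, Witten and Han [15], who also compare grid and diagonal designs. For related problems, see Aronow and Lopatto [1] and Kotekal and Kundu [8]. Kim, Neykov, Balakrishnan and Wasserman [7] combine a fine and a coarse partition to test conditional independence under less smooth null distributions. Our sampling inequality follows the good-cube idea of Krieg and Sonnleitner [9]. The difficulty here is that one fixed design must supply well-spread near-ties in every direction.

We observe
$$Y_j=g(X_j)+\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$
where the points $X_j\in S=[0,1]^d$ are deterministic and may be repeated. For $s=k+\tau$ with $k\in\mathbb N$ and $\tau\in(0,1]$, let $\Sigma_d(s,L)$ be the set of functions on $S$ whose derivatives of order at most $k$ are bounded by $L$ and whose derivatives of order $k$ are $\tau$-Hölder with constant $L$. Unlike [18], we bound the lower derivatives too. The class $\Sigma_1(s,L)$ is defined in the same way on $\mathbb R$. We use three assumptions.

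($\mathcal H_1$) *The parameters $d\ge2$, $0<\gamma\le\beta$ and $L>0$ are fixed and known.*

($\mathcal H_2$) *The errors are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$ fixed and known.*

($\mathcal H_3$) *We have $0<\alpha_n\le1/16$ and $\log(1/\alpha_n)=o(n)$.*

Section 2 states the problem, Section 3 describes the tests, and Section 4 gives the results. The auxiliary statements of Section 5 are applied in Section 6 and proved in Section 7.

## 2 Hypothesis testing problem

### 2.1 Formulation of the problem

Let $\Theta$ be the unit sphere of $\mathbb R^d$. We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_2$ for the norm of $L^2(S)$. Put
$$D(g)=\inf_{\theta\in\Theta}\ \inf_{f\text{ Borel}}\|g-f(\theta'\cdot)\|_2 .$$
The inner infimum is attained by the function $f_\theta$ of [18], which averages $g$ over the sections $\{x\in S:\theta'x=t\}$. We test
$$(H_0):\ g\in\Delta_0=\{f(\theta'\cdot):\theta\in\Theta,\ f\in\Sigma_1(\gamma,L)\}$$
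against
$$(H_1):\ g\in\Delta_1(\rho)=\{g\in\Sigma_d(\beta,L):D(g)\ge\rho\}.$$

### 2.2 Asymptotic minimax framework

For a given design, the errors of a test $\phi_n$ are
$$R_1(\phi_n)=\sup_{g\in\Delta_0}\mathbb P_g(\phi_n=1),\qquad R_2(\rho,\phi_n)=\sup_{g\in\Delta_1(\rho)}\mathbb P_g(\phi_n=0).$$
The test has level $\alpha_n$ if $R_1(\phi_n)\le\alpha_n$.

**Definition 2.1.** *A sequence $\rho_n$ is the minimax rate for a sequence of designs if there are $C_*,C^*>0$ such that, for large $n$:*

1. *every test of level $\alpha_n$ has $R_2(C_*\rho_n,\phi_n)\ge1-\alpha_n^{1/4}-o(1)$;*
2. *some test of level $\alpha_n$ has $R_2(C^*\rho_n,\phi_n)\le\alpha_n$.*

*It is the best rate over fixed designs if 1 holds for all designs and 2 holds for some design.*

Put $a=1/\gamma$, $b=d/\beta$, $\ell=\log(1/\alpha_n)$ and $\bar\ell=\log(n/\alpha_n)$. Define
$$\varphi_n=\max\Big\{n^{-\frac1b},\ \Big(\frac{\ell}{n}\Big)^{\frac12},\ \Big(\frac{\ell}{n^2}\Big)^{\frac1{4+b}}\Big\},\qquad \widetilde\psi_n=\max\{\varphi_n,\ n^{-\gamma/d}\},\tag{2.1}$$
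$$\psi_n=\max\Big\{\varphi_n,\ n^{-\frac2{a+b}},\ \Big(\frac{\bar\ell}{n^2}\Big)^{\frac1{2+a}},\ \Big(\frac{\bar\ell}{n^3}\Big)^{\frac1{4+a+b}}\Big\}.\tag{2.2}$$
These sequences tend to zero. The last term of $\varphi_n$ is the rate of [18].

For $r>0$, put $M=r^{-b}$ and $\mu=nr^a$. At accuracy $r$, the number of parameters of the alternative is of order $M$. The quantity $\mu$ is the order of the average number of design points in a slab across which the link may vary by $r$. The inequality $r\ge\varphi_n$ is equivalent to
$$n\ge M,\qquad nr^2\ge\ell,\qquad n^2r^4\ge M\ell.\tag{2.3}$$
The inequality $r\ge\psi_n$ requires in addition
$$n\mu\ge M,\qquad n\mu r^2\ge\bar\ell,\qquad n^2\mu r^4\ge M\bar\ell.\tag{2.4}$$
At $r=\psi_n$, at least one of these six inequalities is an equality.

## 3 Test procedure

Let $m=\lceil\beta\rceil-1$, and let $\Theta_n$ be an $n^{-2}$-net of $\Theta$ with $O(n^{2(d-1)})$ elements. Both of our tests use three objects:

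- a linear map $\mathcal E$ from $\mathbb R^n$ to a Hilbert space $\mathbb H$;
- an orthogonal projection $\Pi$ on piecewise polynomials;
- orthogonal projections $Q_\theta$ which remove, exactly or nearly, the functions of $\theta'x$.

Put $A_\theta=Q_\theta-(I-\Pi)Q_\theta(I-\Pi)$ and
$$T_n(\theta)=\|Q_\theta\mathcal EY\|^2-\|Q_\theta(I-\Pi)\mathcal EY\|^2-\sigma^2\operatorname{tr}(\mathcal E^*A_\theta\mathcal E).$$
Up to centering, this is the variation of the responses along the level sets of the index, minus the same variation for the nonparametric residuals. The test is
$$\phi_n^*=1\Big\{\min_{\theta\in\Theta_n}T_n(\theta)>\lambda\,np\,r^2\Big\},\tag{3.1}$$
where $\lambda$ is a constant and $p,r$ are specified below.

The gradient of a polynomial of degree at most $m$ on the unit cube is bounded by a constant times its supremum. Hence there is a power of two $R_0$ with the following property.

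(P) *If each side of a cube of dimension $d$ or $1$ is cut into $R_0$ equal parts, then every polynomial of degree at most $m$ has modulus at least half of its maximum modulus throughout one of the subcubes.*

### 3.1 The anchored design

Let $K$ be the smallest power of two with $K\ge2d(d+4)$. Let $N$ be the largest power of two with $(1+2^{d-1}K)N^d\le n$, and put $J=KN^d$. The design has two parts.

- *Bulk points.* One point is drawn uniformly in the interior of each dyadic cube of side $1/N$, independently.
- *Anchors.* Each of the $2^{d-1}$ main diagonals $[v,\bar v]$ of $S$ carries the points $Z_k=v+\frac{k-1/2}{J}(\bar v-v)$, $k=1,\dots,J$.

The remaining points are arbitrary. The map $\mathcal E$ discards the corresponding observations, and $\mathbb H$ is the Euclidean space indexed by the bulk points and anchors. The draw is made once. The design is then fixed, and the suprema in $R_1$ and $R_2$ are taken for that design.

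We may suppose here that $\gamma\le1$. Indeed, $\Sigma_1(\gamma,L)\subset\Sigma_1(1,L)$ for $\gamma>1$. Moreover, for $\gamma\ge1$ and large $n$, we have $\mu\ge\sqrt n$ at $r=\varphi_n$, so (2.3) implies (2.4) and $\psi_n=\varphi_n$.

Take $r=\psi_n$. Let $h$ be the smallest power of two with $h\ge\max(r^{1/\beta},R_0/N)$, let $\delta$ be the largest power of two with $\delta\le r^a$, and put $p=\min(1,J\delta)$. Then
$$h^{-d}\asymp M,\qquad p\asymp\min(1,\mu),\qquad\delta\ge n^{-2}/2.$$

A *block* is either the set of bulk points in a dyadic cube of side $h$, or one of the $1/h$ runs of $Jh$ consecutive anchors on a diagonal. The projection $\Pi$ is the least squares fit of a polynomial of degree at most $m$ on each block.

Given $\theta$, choose a vertex $v$ minimizing $\theta'v$, and let $\bar v$ be the opposite vertex. Put
$$t_\theta(x)=\frac{\theta'(x-v)}{\sum_l|\theta_l|}\in[0,1],\qquad \pi_\theta(x)=v+t_\theta(x)(\bar v-v).$$
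On this diagonal, $t_\theta(Z_k)=(k-1/2)/J$. The *window* $W_k$ is the half-open interval of length $p/J$ centered at this value. Let $G_k$ consist of $Z_k$ and of the bulk points with $t_\theta(X_i)\in W_k$.

If $p<1$, the *groups* are the sets $G_k$. If $p=1$, we merge the $G_k$ into $1/\delta$ groups, each made of $J\delta$ consecutive sets. In both cases, $t_\theta$ varies by at most $\delta$ in a group. The projection $Q_\theta$ subtracts from each coordinate the mean of its group, and sets to zero the coordinates belonging to no group.

### 3.2 The regular grid

Now let $n=N^d$, with $N$ any integer, and let the design be $\{1/N,\dots,1\}^d$. Take $r=\widetilde\psi_n$, $p=1$, $\mathbb H=L^2(S)$, and a power of two $h\asymp r^{1/\beta}$.

Cut $(0,1]$ into intervals $(k/N,k'/N]$ with $m+1\le k'-k\le2m+1$. On each product of such intervals, let $\mathcal E_0y$ be the tensor Lagrange interpolant of $y$ at the grid points in that product. Put $\mathcal E=\sqrt n\,\mathcal E_0$.

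Let $\Pi$ project on the functions that are polynomials of degree at most $m$ on each dyadic cube of side $h$. Let $I-Q_\theta$ project on the functions of $\theta'x$, so that $Q_\theta g=g-f_\theta(\theta'\cdot)$.

## 4 Main results

Unless otherwise stated, constants depend only on $d,\beta,\gamma,L,\sigma$. Put $\gamma_0=2\beta/(4\beta+d)$.

**Theorem 4.1.** *Assume ($\mathcal H_1$)–($\mathcal H_3$). There are constants $\lambda,C^*$ such that, with probability tending to one over the draw of the anchored design, the test of Section 3.1 satisfies*
$$R_1(\phi_n^*)\le\alpha_n,\qquad R_2(C^*\psi_n,\phi_n^*)\le\alpha_n .$$

**Theorem 4.2.** *Assume ($\mathcal H_1$)–($\mathcal H_3$) and $\gamma\ne\gamma_0$. There are $C_*,c>0$ such that, for large $n$, every design of $n$ points in $S$ and every test of level $\alpha_n$ satisfy*
$$R_2(C_*\psi_n,\phi_n)\ge1-\alpha_n^{1/4}-n^{-c}.$$
*Without the condition $\gamma\ne\gamma_0$, the same holds with $\bar\ell$ replaced by $\ell$ in (2.2).*

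Thus $\psi_n$ is the best rate over fixed designs when $\gamma\neq\gamma_0$. For $\gamma=\gamma_0$, the two bounds differ by a factor of at most $O(\sqrt{\log n})$.

**Theorem 4.3.** *Assume ($\mathcal H_1$)–($\mathcal H_3$).*

1. *Fix $c_0>0$. Suppose that the design lies in a translate of a full-rank lattice of covolume at least $c_0/n$. Then some $g_0\in\Delta_0$ and some $g_1\in\Delta_1(cn^{-\gamma/d})$ agree at all design points, where $c>0$ depends also on $c_0$.*
2. *On the regular grid, the minimax rate is $\widetilde\psi_n$, and the test of Section 3.2 attains it.*

**Remark 4.1.** Let the level be fixed and $\beta>d/4$. Define $\gamma_1<\gamma_0$ by $1/\gamma_1=\min(2+2b,\,8-b)$. Comparing the terms of (2.2) gives the following rates.

| Smoothness | Best rate over fixed designs |
|---|---|
| $\gamma>\gamma_0$ | $n^{-2\beta/(4\beta+d)}$ |
| $\gamma_1<\gamma<\gamma_0$ | $(n^{-3}\log n)^{\beta\gamma/(4\beta\gamma+\beta+d\gamma)}$ |
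| $\gamma<\gamma_1$ and $\beta\ge d/2$ | $(n^{-2}\log n)^{\gamma/(2\gamma+1)}$ |
| $\gamma<\gamma_1$ and $\beta<d/2$ | $n^{-2\beta\gamma/(\beta+d\gamma)}$ |

Since $\gamma_0<1/2$, a $1/2$-Hölder link suffices for the classical rate in every dimension. On the regular grid, that rate holds if and only if $\gamma\ge d\gamma_0$. For $\gamma<d\gamma_0$, every design covered by Theorem 4.3 loses a power of $n$.

**Remark 4.2.** The case $\gamma=\beta$ of Theorem 4.3 gives the rate $\varphi_n$ for all $d\ge2$ and $\beta>0$. For the present Hölder balls and Gaussian errors, this includes the upper bound left open in [18].

## 5 Preliminary results

From now on, $n$ is large and $c,C$ denote positive constants that may change from line to line. Dividing the observations by $\sigma$, we assume $\sigma=1$. Each value of $r$ considered below satisfies
$$nr^2\ge n^{b/(4+b)},\qquad \bar\ell\le2nr^2,\qquad r\le n^{-c}\ \text{ if }\ell\le\log n.\tag{5.1}$$

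**Lemma 5.1.** *There are $c_1,C_1>0$ such that, with probability tending to one, the anchored design has the following properties for all $\theta\in\Theta_n$.*

(D1) *At most $4pN^d$ bulk points belong to groups.*

(D2) *There is a set $I_\theta$ of bulk points, whose values $t_\theta(X_i)$ lie in distinct windows, such that for all $u\in\Sigma_d(\beta,1)$,*
$$\sum_{i\in I_\theta}u(X_i)^2\ge np\,(c_1\|u\|_2^2-C_1r^2).$$

(D3) *If $p=1$ and $\ell\le\log n$, each group has at most $C_1+n\delta h^{1/2}$ bulk points in each block.*

The next three propositions hold for any anchored design satisfying (D1)–(D3), and also for the regular grid, each with its own $p$ and $r$. Write $\mathbf g=(g(X_j))_{j\le n}$ and
$$U_\theta=\|Q_\theta\mathcal E\mathbf g\|,\qquad V_\theta=\|Q_\theta(I-\Pi)\mathcal E\mathbf g\|.$$

### 5.1 Behavior under the null hypothesis

**Proposition 5.1.** *If $g\in\Delta_0$, then $U_\theta^2\le Cnpr^2$ for some $\theta\in\Theta_n$.*

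### 5.2 Behavior under the alternative hypothesis

**Proposition 5.2.** *If $g\in\Sigma_d(\beta,L)$, then for all $\theta\in\Theta_n$,*
$$U_\theta^2\ge np\,(cD(g)^2-Cr^2),\qquad V_\theta^2\le Cnpr^2 .$$

### 5.3 Large deviations for the test statistic

**Proposition 5.3.** *For every $g$, with $\mathbb P_g$-probability at least $1-\alpha_n$,*
$$|T_n(\theta)-U_\theta^2+V_\theta^2|\le\tfrac12(U_\theta^2+V_\theta^2)+Cnpr^2\qquad\text{for all }\theta\in\Theta_n.$$

### 5.4 Tools for the lower bounds

**Lemma 5.2.** *Let $B$ be a Borel set and $z$ a vector with $\theta'z=0$ and $B\cup(B+z)\subset S$. If $g=0$ on $B+z$, then $\|g\|_{L^2(B)}\le2\|g-f(\theta'\cdot)\|_2$ for every Borel function $f$.*

Let $q_w$ be the density of $\frac12\mathcal N(w,I)+\frac12\mathcal N(-w,I)$ on $\mathbb R^k$.

**Lemma 5.3.** *Let $v\in[0,\infty)^k$ satisfy $|v|^2\le\eta\le1$, and let $u,w,\tilde w$ lie between $0$ and $v$ coordinatewise. Put $e_i=|w_i-u_i|$ and $\tilde e_i=|\tilde w_i-u_i|$. Then, for an absolute constant $C$,*
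$$\Big|\int\frac{q_wq_{\tilde w}}{q_u}-1\Big|\le C\big(\eta\langle e,\tilde e\rangle+\langle v,e\rangle\langle v,\tilde e\rangle\big).$$

## 6 Proofs of main results

### 6.1 Proof of Theorem 4.1

Fix a design satisfying (D1)–(D3), and work on the event of Proposition 5.3.

Let $g\in\Delta_0$, and take $\theta$ from Proposition 5.1. The term $V_\theta$ may be large, since the link is rough, but it has the favorable sign:
$$T_n(\theta)\le\tfrac32U_\theta^2-\tfrac12V_\theta^2+Cnpr^2\le\lambda npr^2$$
for a large enough constant $\lambda$. Hence the test accepts.

Let $g\in\Delta_1(C^*r)$. By Proposition 5.2, for all $\theta\in\Theta_n$,
$$T_n(\theta)\ge\tfrac12U_\theta^2-\tfrac32V_\theta^2-Cnpr^2\ge\big(c(C^*)^2-C\big)npr^2.$$
Hence the test rejects if $C^*$ is large enough. □

### 6.2 Proof of Theorem 4.2

Take $r=\psi_n$ and put
$$p_0=\min(1,\mu),\qquad\eta=\min(1,nr^2/M),\qquad\Lambda=np_0r^2\eta .$$

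**Step 1: three cases.** There is a constant $c_2>0$ such that one of the following holds:
$$\text{(A) } np_0\le M;\qquad\text{(B) }\Lambda\le2\ell;\qquad\text{(C) }\Lambda\le2\log n\ \text{ and }\ p_0\le n^{-c_2}.$$
Indeed, equality in the first relation of (2.3) or (2.4) gives (A), and equality elsewhere in (2.3) gives (B). Equality in one of the last two relations of (2.4) gives $\Lambda\le\bar\ell$, and hence (B) if $\ell\ge\log n$. It remains to bound $\mu$ in these two situations when $\ell<\log n$.

If $n\mu r^2=\bar\ell$, then $\mu\le2n^{-b/(4+b)}\log n$ by (5.1).

If $n^2\mu r^4=M\bar\ell$, then $r=(\bar\ell/n^3)^{1/(4+a+b)}\ge n^{-2/(4+b)}$. For large $n$, this forces $2a\ge4+b$, and the inequality is strict because $\gamma\ne\gamma_0$. Then
$$\mu\le 2n^{(4+b-2a)/(4+a+b)}\log n,$$
which gives (C).

If $\bar\ell$ is replaced by $\ell$ in (2.2), then (A) or (B) holds for every $\gamma$. The following steps therefore prove both assertions of the theorem.

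**Step 2: the alternatives.** Let $K_0\ge1$ be a constant to be chosen later, and in this proof put $h=1/\lceil K_0r^{-1/\beta}\rceil$. Partition $S$ into $M_0=h^{-d}$ cubes $B$ of side $h$ and centers $x_B$.

For $x\in S$, the average over $B$ of $1/\max(h,|x_B-x|)$ is at most $(1+\sqrt d)\int_S|y-x|^{-1}dy$. Since $d\ge2$, this is bounded by a constant $C_d$. Call $B$ *light* if it contains at most $4n/M_0$ design points and
$$\sum_{j=1}^n\frac1{\max(h,|x_B-X_j|)}\le4C_dn.\tag{6.1}$$
By Markov's inequality, at least $M_0/2$ cubes are light. Sums over $B$ below run over the light cubes.

Fix a nonzero, $1$-Lipschitz, $C^\infty$ function $\Phi:\mathbb R^d\to[0,1]$ supported in the ball of radius $1/10$. Put
$$\Phi_B(x)=\Phi\Big(\frac{x-x_B}{h}\Big),\qquad g_\omega=\kappa r\sum_B\omega_B\Phi_B,\qquad\omega_B\in\{-1,0,1\}.$$
Since $r\le(2K_0h)^\beta$, we have $g_\omega\in\Sigma_d(\beta,L)$ when $\kappa\le\min(1,L)/2$ is small enough in terms of $K_0$. Apply Lemma 5.2 to the union of the balls of radius $h/10$ about the $x_B$, with $|z|=h/4$. It gives $D(g_\omega)\ge c\kappa r$ whenever at least $M_0/4$ of the $\omega_B$ are nonzero. We shall take $C_*=c\kappa$.

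**Step 3: nearby single-index functions.** Let $v_B=(\kappa r\Phi_B(X_i))_{i\le n}$. If $\mu\ge1$, put $w_B^\theta=0$. If $\mu<1$, then $\gamma<1/2$ by (5.1), and we use the Lipschitz envelope of McShane [12]:
$$w^\theta_{B,i}=\kappa r\min_{j\le n}\big\{\Phi_B(X_j)+r^{-a}|\theta'(X_i-X_j)|\big\}.$$
In both cases $0\le w_B^\theta\le v_B$ coordinatewise, so these vectors have disjoint supports. Also,
$$|w^\theta_{B,i}-w^\theta_{B,j}|\le\kappa r^{1-a}|\theta'(X_i-X_j)|.$$
Consequently, the vector $y=\sum_B\omega_Bw_B^\theta$ satisfies $|y_i|\le\kappa r$ and $|y_i-y_j|\le2\kappa r^{1-a}|\theta'(X_i-X_j)|$.

Interpolate the points $(\theta'X_i,y_i)$ linearly and extend by constants. The resulting function $f$ is zero if $\mu\ge1$. Otherwise,
$$|f(s)-f(t)|\le2\kappa r\min(1,r^{-a}|s-t|)\le2\kappa|s-t|^\gamma.$$
Thus, for all $\theta$ and $\omega$, the vector $\sum_B\omega_Bw^\theta_B$ is the mean of $Y$ under some element of $\Delta_0$.

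Put $e^\theta=\sum_B(v_B-w_B^\theta)\in[0,\kappa r]^n$, and call $i$ *altered* if $e_i^\theta\ne0$. Suppose that $\mu<1$ and $i$ is altered. Then $X_i$ lies in a light cube, and some $j$ satisfies
$$|\theta'(X_i-X_j)|<r^a\min(1,|X_i-X_j|/h).$$
In particular, $X_j\ne X_i$. For $\theta$ uniform on $\Theta$ and a unit vector $z$, we have $\mathbb P(|\theta'z|\le t)\le Ct$. Hence, by (6.1),
$$\mathbb P(i\text{ is altered})\le Cr^a\sum_j\frac1{\max(h,|X_i-X_j|)}\le C_2p_0,$$
where $C_2\ge1$ depends only on $d$. The bound $C_2p_0$ is trivial when $\mu\ge1$.

Let $\Theta^*$ be the set of directions with at most $2C_2np_0$ altered indices. It has probability at least $1/2$. Let $\bar e$ be the mean of $e^\theta$ for $\theta$ uniform on $\Theta^*$. Then
$$|e^\theta|^2\le2C_2\kappa^2np_0r^2\quad(\theta\in\Theta^*),\qquad|\bar e|^2\le4C_2^2\kappa^2np_0^2r^2.\tag{6.2}$$
We now fix $K_0$ so that $K_0^d\ge8C_2$.

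**Step 4: case (A).** Take $\theta\in\Theta^*$. At most $2C_2M\le M_0/4$ cubes contain an altered point. Set $\omega_B=0$ on these cubes and $\omega_B=1$ on the other light cubes. Then $g_\omega\in\Delta_1(C_*r)$ agrees on the design with an element of $\Delta_0$. Hence $R_2\ge1-\alpha_n$.

**Step 5: likelihood ratios.** If $nr^2\ge M$, take all $\omega_B=1$ and put $[e,\tilde e]=\langle e,\tilde e\rangle$. Otherwise, take independent uniform signs $\omega_B$ and put
$$[e,\tilde e]=\eta\langle e,\tilde e\rangle+\sum_B\langle v_B,e\rangle\langle v_B,\tilde e\rangle .$$
In the second case, $|v_B|^2\le4\kappa^2nr^2/M_0\le\eta$. In both cases, the form is positive semidefinite, is nonnegative on nonnegative vectors, and satisfies $[e,e]\le2\eta|e|^2$.

Let $P$ be the law of $\sum_B\omega_Bv_B+\varepsilon$, and $P_\theta$ the law of $\sum_B\omega_Bw_B^\theta+\varepsilon$. They are mixtures over $\Delta_1(C_*r)$ and over $\Delta_0$, respectively. For an absolute constant $C_3$,
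$$\int\frac{(dP)^2}{dP_\theta}\le \exp\big(C_3[e^\theta,e^\theta]\big),\qquad\int\frac{dP_\theta\,dP_\vartheta}{dP}\le \exp\big(C_3[e^\theta,e^\vartheta]\big).\tag{6.3}$$
For fixed signs, this is the usual identity for Gaussian shifts. For random signs, the integrals factor over the light cubes. We then apply Lemma 5.3 to each factor, with $u=w_B^\theta$ for the first integral and $u=v_B$ for the second, and use $1+x\le e^x$. Finally, by (6.2) and the Cauchy–Schwarz inequality,
$$0\le[e^\theta,e^\vartheta]\le C\kappa^2\Lambda\qquad(\theta,\vartheta\in\Theta^*).\tag{6.4}$$

**Step 6: cases (B) and (C).** In case (B), fix $\theta\in\Theta^*$. For small $\kappa$, the first integral in (6.3) is at most $\alpha_n^{-1/2}$. Therefore
$$P(\phi_n=1)\le\big(\alpha_n^{-1/2}P_\theta(\phi_n=1)\big)^{1/2}\le\alpha_n^{1/4}.$$

In case (C), let $\bar P$ be the average of $P_\theta$ over $\Theta^*$. For independent $\theta,\vartheta$, the mean of $[e^\theta,e^\vartheta]$ is $[\bar e,\bar e]$, which is at most $Cp_0\Lambda$ by (6.2). Using (6.3), (6.4) and $e^x-1\le xe^x$, we obtain
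$$\int\frac{(d\bar P)^2}{dP}-1\le Cp_0\Lambda\exp(C\kappa^2\Lambda)\le Cn^{-c_2+C\kappa^2}\log n\le n^{-c_2/2}$$
for small $\kappa$. Hence $P(\phi_n=1)\le\bar P(\phi_n=1)+n^{-c_2/4}\le\alpha_n+n^{-c_2/4}$.

In both cases, the inequality $R_2\ge1-P(\phi_n=1)$ completes the proof. □

### 6.3 Proof of Theorem 4.3

1. As in Marsaglia [11], we first place the design on widely spaced hyperplanes. The dual lattice has covolume at most $n/c_0$. By Minkowski's theorem, it contains a nonzero vector of length at most $Cn^{1/d}$. An integer multiple of this vector has length $F\in[n^{1/d},Cn^{1/d}]$.

Let $y_1,y_2$ be two orthonormal coordinates with origin at the center of $S$, the first one along this vector. For some real $\zeta$, we have $Fy_1-\zeta\in\mathbb Z$ at all design points. Fix a nonzero $\Psi\in C^\infty(\mathbb R^2)$ supported in the disc of radius $1/10$, and put
$$g_1(x)=\kappa F^{-\gamma}\Psi(y_1,y_2),\qquad g_0(x)=\tilde f(Fy_1-\zeta+y_2/d),$$
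where
$$\tilde f(s)=\kappa F^{-\gamma}\sum_{k\in\mathbb Z}\Psi\Big(\frac{k+\zeta}F,\ d(s-k)\Big).$$
At a design point, only the term $k=Fy_1-\zeta$ can be nonzero, because $|y_2|\le\sqrt d/2$. Thus $g_0=g_1$ on the design.

The terms of $\tilde f$ have disjoint supports, so $|\tilde f^{(j)}|\le C_j\kappa F^{-\gamma}$ for every $j$. The argument of $\tilde f$ is an affine function of $x$ whose gradient has length at most $2F$. Hence, for small $\kappa$, we have $g_0\in\Delta_0$, and also $g_1\in\Sigma_d(\beta,L)$.

For every $\theta$, the plane of the two coordinates contains a vector $z$ with $\theta'z=0$ and $|z|=1/4$. Lemma 5.2, applied to the central ball of radius $1/10$, gives $D(g_1)\ge c\kappa F^{-\gamma}$.

2. The lower bound follows from part 1 and from the last assertion of Theorem 4.2, whose rate is at least $\varphi_n$. The argument of Section 6.1 uses only Propositions 5.1–5.3, so it gives the upper bound. □

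## 7 Proofs of preliminary results

### 7.1 Proof of Lemma 5.1

We need a sampling inequality with no logarithmic loss. Call the dyadic cubes of side $1/N$ *cells*.

**Lemma 7.1.** *Select each cell independently with probability $q$. Let $I$ be the selected set and $\nu=qN^d$. If $\nu$ is large enough, then with probability at least $1-\exp(-\nu^c)$,*
$$\|u\|_2^2\le\frac C\nu\sum_{i\in I}u(x_i)^2+C\nu^{-2\beta/d}$$
*for all $u\in\Sigma_d(\beta,1)$ and all choices of one point $x_i$ in each selected cell.*

*Proof.* For a dyadic side $s\ge1/N$, put $z=\nu s^d$. Call a dyadic cube of side $s$ *poor* if it contains fewer than $z/2$ selected cells. By Chernoff's inequality, this has probability at most $e^{-z/8}$.

Put $\xi=1+2\beta/d$, and choose $z_0\ge1$ such that $ez^\xi\le e^{z/16}$ for $z\ge z_0$. Consider a scale with $z\ge z_0$, and put $k=\lceil z^{-\xi}s^{-d}\rceil$. The probability that at least $k$ cubes of side $s$ are poor is at most
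$$(es^{-d}/k)^ke^{-kz/8}\le e^{-kz/16}.$$
Moreover, $kz\ge\max(z,\nu z^{-\xi})\ge\nu^{1/(1+\xi)}$, and there are at most $1+\log_2\nu$ such scales. Thus, with the stated probability, the poor cubes at each of these scales have total volume less than $(\nu s^d)^{-\xi}$. We work on this event.

Let $s_0$ be the smallest power of two with $\nu(s_0/R_0)^d\ge z_0$, so that $s_0\asymp\nu^{-1/d}$. Call a dyadic cube of side $s\ge s_0$ *rich* if none of its subcubes of side $s/R_0$ is poor. For large $\nu$, the cube $S$ is rich. Starting from $S$, split a cube into its $2^d$ children whenever its side exceeds $s_0$ and all its children are rich. This produces a partition of $S$ into rich cubes $B$, with sides $s_B$.

A cube of the partition with side $s>s_0$ contains a poor cube of side $s/(2R_0)$. The cubes of side $s$ therefore have total volume at most $C(s_0/s)^{2\beta+d}$. Summing over $s$ gives
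$$\sum_B\operatorname{vol}(B)\,s_B^{2\beta}\le Cs_0^{2\beta}.\tag{7.1}$$

Apply (P) to a Taylor polynomial of $u$ on $B$. On one of the subcubes, every $x$ satisfies $\sup_B|u|\le2|u(x)|+Cs_B^\beta$. This subcube contains at least $\nu\operatorname{vol}(B)/(2R_0^d)$ selected cells. Averaging over them gives
$$\int_Bu^2\le\frac C\nu\sum_{i\in I,\ \text{cell }i\subset B}u(x_i)^2+C\operatorname{vol}(B)\,s_B^{2\beta}.$$
Summing over $B$ and using (7.1) proves the lemma. □

We turn to Lemma 5.1. By (2.2)–(2.4),
$$np\ge cM,\qquad np\ge c\min\big(n,n^{2b/(a+b)}\big).\tag{7.2}$$
Since $\Theta_n$ has polynomial size, failure probabilities of order $\exp(-(np)^c)$ can be summed over $\theta$.

Fix $\theta$, choose a coordinate $l$ maximizing $|\theta_l|$, and put $w=|\theta_l|/\sum_j|\theta_j|\in[1/d,1]$. Order the bulk points. Condition on the points preceding $X_i$ and on all coordinates of $X_i$ except the $l$-th. Then $t_\theta(X_i)$ is uniform on an interval $\mathcal J\subset[0,1]$ of length $w/N$. This interval contains at least $wJ/N-2$ windows and meets at most $wJ/N+2$ of them. By the choice of $K$,
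$$wJ/N\ge2(d+4)N^{d-1}.\tag{7.3}$$

*Proof of (D1).* Each bulk point belongs to a group with probability at most $2p$, independently of the others. By Chernoff's inequality, (D1) fails with probability at most $\exp(-cnp)$.

*Proof of (D2).* Call $i$ *matched* if $t_\theta(X_i)$ lies in a window not occupied by an earlier bulk point. Consider a column of cells parallel to the $l$-th axis. Their images under $t_\theta$ are intervals of length $1/N$, shifted successively by $w/N$. At most $d+2$ of them meet $\mathcal J$.

There are $N^{d-1}$ columns, so at most $(d+2)N^{d-1}$ windows inside $\mathcal J$ are occupied. By (7.3), at least $wJ/(2N)$ are free. Whatever the earlier points are, $i$ is therefore matched with probability at least
$$\frac{wJ}{2N}\cdot\frac pJ\cdot\frac Nw=\frac p2.$$
Keep a matched index with probability $(p/2)/\mathbb P(i\text{ matched}\mid X_1,\dots,X_{i-1})$, using auxiliary independent randomness. The indicators of the resulting set $I_\theta$ are i.i.d. Bernoulli$(p/2)$.

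Lemma 7.1 now applies with $\nu=pN^d/2$. Its conclusion holds for all choices of the points, so the dependence between $I_\theta$ and the $X_i$ is harmless. Finally, $\nu^{-\beta/d}\le Cr$ by (7.2).

*Proof of (D3).* The part of a cube of side $h$ on which $t_\theta$ lies in an interval of length $\delta$ has volume at most $d\delta h^{d-1}$. The number of bulk points in this part is a sum of independent Bernoulli variables, with mean at most $dn\delta h$. For $k=k_0+\lceil n\delta h^{1/2}\rceil$, it is at least $k$ with probability at most
$$(edn\delta h/k)^k\le(edh^{1/2})^{k_0}.$$
By (5.1), $h\le n^{-c}$. The number of triples consisting of a direction, a group and a block is polynomial in $n$. A large enough constant $k_0$ thus gives (D3). □

### 7.2 Proof of Proposition 5.1

Let $g=f(\theta_0'\cdot)$, and choose $\theta\in\Theta_n$ with $|\theta-\theta_0|\le n^{-2}$.

*Anchored design.* Let $F_\theta$ be the union of the groups having at least two elements. By (D1) when $p<1$, and trivially when $p=1$,
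$$\sharp F_\theta\le Cnp.\tag{7.4}$$
The range of $Q_\theta$ consists of vectors supported in $F_\theta$. In a group, $\theta_0'x$ varies by at most $C(\delta+n^{-2})\le C\delta$. The coordinates of $Q_\theta\mathcal E\mathbf g$ are therefore bounded by $C\delta^\gamma\le Cr$, and (7.4) gives the result.

*Regular grid.* The interpolation is local, is uniformly stable, and reproduces polynomials of degree at most $m$. Hence $\|\mathcal E\|\le C$ and
$$\|\mathcal E_0\mathbf g-g\|_2\le CN^{-\gamma}\le Cr\qquad\text{for }g\in\Delta_0\cup\Sigma_d(\beta,L).\tag{7.5}$$
Also, $\|g-f(\theta'\cdot)\|_2\le Cn^{-2\min(\gamma,1)}\le Cr$ and $Q_\theta f(\theta'\cdot)=0$. Thus $U_\theta\le C\sqrt n\,r$. □

### 7.3 Proof of Proposition 5.2

*Anchored design.* Every block has $k\ge cn/M$ points. By (P), the vector $y$ of values of a polynomial of degree at most $m$ on that block satisfies $\max_iy_i^2\le4R_0^d|y|^2/k$. It follows that
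$$|\Pi_{ij}|\le4R_0^d/k\le CM/n\quad\text{within a block},\tag{7.6}$$
and $\Pi_{ij}=0$ between different blocks. In particular, $\Pi$ is bounded in the supremum norm. By Taylor's formula, the coordinates of $(I-\Pi)\mathcal E\mathbf g$ are bounded by $Ch^\beta\le Cr$. Together with (7.4), this gives $V_\theta^2\le Cnpr^2$.

Put $u=g-g\circ\pi_\theta$. The map $\pi_\theta:S\to S$ is affine and $\sqrt d$-Lipschitz, so $u\in\Sigma_d(\beta,C)$. Since $g\circ\pi_\theta$ is a function of $\theta'x$, we have $\|u\|_2\ge D(g)$.

Pair each $i\in I_\theta$ with the anchor $Z_{k(i)}$ of its window. Then $|\pi_\theta(X_i)-Z_{k(i)}|\le\sqrt d\,\delta$. Since $\gamma\le\min(\beta,1)$,
$$|g(X_i)-g(Z_{k(i)})-u(X_i)|\le C\delta^\gamma\le Cr.$$
The pairs are disjoint, and each of them lies within a group. Therefore, by (D1) and (D2),
$$U_\theta^2\ge\frac12\sum_{i\in I_\theta}\big(g(X_i)-g(Z_{k(i)})\big)^2\ge\frac14\sum_{i\in I_\theta}u(X_i)^2-Cnpr^2\ge np\,(cD(g)^2-Cr^2).$$

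*Regular grid.* We have $\|Q_\theta g\|_2\ge D(g)$ and $\|(I-\Pi)g\|_2\le Ch^\beta\le Cr$. By (7.5), $U_\theta\ge\sqrt n\,(D(g)-Cr)$ and $V_\theta\le C\sqrt n\,r$. □

### 7.4 Proof of Proposition 5.3

For a self-adjoint operator $A$, put $\mathcal Q(A)=\langle\mathcal E\varepsilon,A\mathcal E\varepsilon\rangle-\operatorname{tr}(\mathcal E^*A\mathcal E)$. Then
$$T_n(\theta)-U_\theta^2+V_\theta^2=2\langle\mathcal E^*A_\theta\mathcal E\mathbf g,\varepsilon\rangle+\mathcal Q(A_\theta).$$
We have $\|\mathcal E\|\le C$ and $\|A_\theta\mathcal E\mathbf g\|\le U_\theta+V_\theta$. By the Gaussian tail bound, with probability at least $1-\alpha_n/3$, the modulus of the linear term is at most
$$C(U_\theta+V_\theta)\sqrt{\bar\ell}\le\tfrac12(U_\theta^2+V_\theta^2)+C\bar\ell\qquad\text{for all }\theta\in\Theta_n.$$

For the quadratic term we use the Hanson–Wright inequality [14]: for a symmetric matrix $B$ and $x>0$,
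$$\mathbb P\big(|\varepsilon'B\varepsilon-\operatorname{tr}B|>C(\|B\|_{\rm HS}\sqrt x+\|B\|x)\big)\le2e^{-x}.$$
Put
$$\Gamma_1=\max_{\theta\in\Theta_n}\operatorname{tr}(\Pi Q_\theta\Pi),\qquad\Gamma_2=\max_{\theta\in\Theta_n}\operatorname{tr}(\Pi(I-Q_\theta)\Pi).$$
Since $A_\theta=Q_\theta\Pi+\Pi Q_\theta(I-\Pi)$, we have $\|A_\theta\|\le2$ and $\|A_\theta\|_{\rm HS}\le2\sqrt{\Gamma_1}$. The operator $\Pi-A_\theta$ has the same form, with $I-Q_\theta$ in place of $Q_\theta$. It satisfies the same bounds with $\Gamma_2$.

We may apply a union bound directly to $\mathcal Q(A_\theta)$. We may also write $\mathcal Q(A_\theta)=\mathcal Q(\Pi)-\mathcal Q(\Pi-A_\theta)$, where the first term does not depend on $\theta$ and $\Pi$ has rank at most $CM$. Choosing the better of the two bounds, with probability at least $1-2\alpha_n/3$,
$$\max_\theta|\mathcal Q(A_\theta)|\le C\Omega,\qquad\Omega=\bar\ell+\min\Big\{\sqrt{\Gamma_1\bar\ell},\ \sqrt{M\ell}+\sqrt{\Gamma_2\bar\ell}\Big\}.$$
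It remains to show that $\Omega\le Cnpr^2$.

*Case $p<1$.* Here $p\asymp\mu$. By (7.4) and (7.6),
$$\Gamma_1\le\max_\theta\sum_{i\in F_\theta}\Pi_{ii}\le CpM,$$
and the result follows from (2.4).

*Case $p=1$ and $\ell>\log n$.* We have $\Gamma_1\le CM$ and $\bar\ell\le2\ell$, so (2.3) suffices.

*Case $p=1$ and $\ell\le\log n$, anchored design.* The anchor blocks contribute to $\Gamma_2$ at most their total rank, which is at most $C/h\le CMh$. Every bulk point belongs to one of the $1/\delta$ groups $G$. By (7.6) and (D3), the bulk blocks contribute
$$\sum_G\frac1{\sharp G}\sum_{\text{bulk }i,j\in G}\Pi_{ij}\le\frac{CM}{n\delta}\big(1+n\delta h^{1/2}\big).$$
Hence $\Gamma_2\le CM(\mu^{-1}+h^{1/2})$. By (5.1), $h^{1/2}\bar\ell\le C$. Then (2.3) and (2.4) give $\Gamma_2\bar\ell\le Cn^2r^4$, and so $\Omega\le Cnr^2$.

*Case $\ell\le\log n$, regular grid.* Let $s(t)$ and $s_B(t)$ be the $(d-1)$-dimensional volumes of the sections by $\{\theta'x=t\}$ of $S$ and of a dyadic cube $B$ of side $h$. Then $s_B\le Ch^{d-1}$, and $\sum_Bs_B=s$ almost everywhere.

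The range of $\Pi$ has an orthonormal basis with a bounded number of elements supported in each cube, all bounded by $Ch^{-d/2}$. Since $I-Q_\theta$ averages over sections,
$$\operatorname{tr}(\Pi(I-Q_\theta)\Pi)\le Ch^{-d}\int_{\{s>0\}}\sum_B\frac{s_B(t)^2}{s(t)}\,dt\le\frac Ch\le CMh.$$
By (5.1), $\Gamma_2\bar\ell\le CM$. Then (2.3) and (5.1) give $\Omega\le Cnr^2$. □

### 7.5 Proofs of Lemmas 5.2 and 5.3

For Lemma 5.2, put $u=g-f(\theta'\cdot)$. Then $g(x)=u(x)-u(x+z)$ on $B$, and the triangle inequality gives the result. □

For Lemma 5.3, we use $q_w(y)/q_0(y)=e^{-|w|^2/2}\cosh\langle w,y\rangle$. Expanding the numerator and shifting the Gaussian variable gives
$$\int\frac{q_wq_{\tilde w}}{q_u}=\Xi\big(\langle w,\tilde w\rangle,\langle u,w\rangle,\langle u,\tilde w\rangle\big),$$
where
$$\Xi(x,y,z)=\tfrac12\big[e^xG(y+z)+e^{-x}G(y-z)\big],\qquad G(s)=e^{|u|^2/2}\,\mathbb E\frac1{\cosh(|u|Z+s)},$$
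and $Z\sim\mathcal N(0,1)$. The functions $G,G',G''$ are bounded by absolute constants. Hence the second derivatives of $\Xi$ are bounded on $[0,\eta]^3$. On this set we also have $|\partial_x\Xi|\le C\eta$, because $\partial_x\Xi$ vanishes when $x=z=0$.

Replace $w$ by $u+s(w-u)$ and $\tilde w$ by $u+t(\tilde w-u)$, with $s,t\in[0,1]$, and call the resulting integral $H(s,t)$. The three inner products $x,y,z$ remain in $[0,\eta]$. Since $H(s,0)=H(0,t)=1$,
$$H(1,1)-1=\int_0^1\!\!\int_0^1\partial_s\partial_tH\,ds\,dt.$$
The variable $y$ depends only on $s$, and $z$ only on $t$. Moreover,
$$|\partial_s\partial_tx|\le\langle e,\tilde e\rangle,\qquad|\partial_sx|,|\partial_sy|\le\langle v,e\rangle,\qquad|\partial_tx|,|\partial_tz|\le\langle v,\tilde e\rangle.$$
The chain rule gives the stated bound. □

## 8 Conclusion

For Gaussian errors with known variance, we have determined how the rate of testing the single-index model depends on the smoothness of the link and on the fixed design. The best rate over all fixed designs is $\psi_n$ when $\gamma\ne\gamma_0$, and the rate on the regular grid is $\max\{\varphi_n,n^{-\gamma/d}\}$. At a fixed level and for $\beta>d/4$, the smoothness threshold for the classical rate is thus $d$ times larger on the grid than on the best design.

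We have not closed the logarithmic gap at $\gamma=\gamma_0$. Our tests use the values of $\beta$ and $\gamma$, and the optimal design comes from a random draw. Adaptive tests and an explicit optimal design remain to be found.
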